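\documentclass[10pt]{amsart}
\usepackage{times,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\intercal}

\begin{document}
\title[A short convergence proof for the BWY iteration]{A Short Proof of the Chen--Wu Convergence Theorem for the Bank--Welfert--Yserentant Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Chen and Wu on the Bank--Welfert--Yserentant (BWY) iteration for symmetric saddle point systems. The theorem gives an explicit convergence rate when the preconditioners dominate the $(1,1)$ block and a symmetrized Schur complement, and the inner solver has contraction factor below $(\sqrt5-1)/2$. The original eigenvalue analysis is replaced by one Young inequality, used with two values of its parameter. The assumptions, norm, constant and rate are unchanged. Under the same domination assumptions, the argument also covers two inexact Uzawa methods for inner factors below $\sqrt2/2$. A separate short argument gives convergence of the BWY iteration, at a different rate, for every inner factor below $1$.
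\end{abstract}

\maketitle

\section{Introduction}
Mixed finite element methods and constrained minimization both lead to linear systems of saddle point type; see the survey \cite{BGL}. We consider
\begin{equation}\label{saddle}
\begin{pmatrix} A & B^{\T}\\ B & -C\end{pmatrix}
\begin{pmatrix} u\\ p\end{pmatrix}
=\begin{pmatrix} f\\ g\end{pmatrix}.
\end{equation}
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, and $BA^{-1}B^{\T}+C$ is SPD.

Given SPD matrices $R_A$ and $R_S$, the iteration of Bank, Welfert, and Yserentant \cite{BWY} reads
\begin{align}
\label{BWY1} u^{k+1/2} &= u^{k} + R_A(f - Au^k - B^{\T}p^k),\\
\label{BWY2} p^{k+1} &= p^{k} - R_S(g - Bu^{k+1/2} + Cp^k),\\
\label{BWY3} u^{k+1} &= u^{k} + R_A(f - Au^k - B^{\T}p^{k+1}).
\end{align}
Its convergence is described in terms of the matrices
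\[
\bar R_A=2R_A-R_AAR_A,\qquad S=BR_AB^{\T}+C,\qquad \bar S=B\bar R_AB^{\T}+C,
\]
and the spectral radii
\[
\delta=\rho(I-R_AA),\qquad \gamma=\rho(I-R_SS),\qquad \bar\gamma=\rho(I-R_S\bar S).
\]

For $C=0$ and $\delta<1$, convergence was established in \cite{BWY} when $\gamma<1/3$, and by Tong and Sameh \cite{TS} when $\gamma<1/(1+2\delta)$. Chen and Wu \cite[Theorem 2.10]{CW} allowed $C\neq0$ and moved the accuracy requirement from $R_S$ to $R_A$. Under the assumptions
\begin{equation}\label{assume}
R_A^{-1}>A,\qquad R_S^{-1}\geq\bar S,
\end{equation}
and $\delta<(\sqrt5-1)/2$, they proved
\begin{equation}\label{main}
\|u-u^k\|_{R_A^{-1}}^2+\|p-p^k\|_{R_S^{-1}}^2
\leq 9\rho_1^{2k}\left(\|u-u^0\|_{R_A^{-1}}^2+\|p-p^0\|_{R_S^{-1}}^2\right),
\end{equation}
where
\begin{equation}\label{rho1}
\rho_1=\max\left\{\frac{\sqrt5+1}{2}\,\delta,\
\frac{\bar\gamma-\delta+\sqrt{(\delta-\bar\gamma)^2+4(\delta^2(1-\bar\gamma)+\delta\bar\gamma)}}{2}\right\}<1.
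\end{equation}

We shall give a short proof of exactly this result. The proof in \cite{CW}, which is the only earlier one we know, derives a symmetric error matrix from a block factorization. It then rescales this matrix with an inverse square root of the inner error operator, and eliminates one block of the eigenvalue problem. The resulting equation is rational in the eigenvalue. Its roots are located by auxiliary matrix inequalities and a monotonicity argument, after splitting the real line into three ranges.

We read the symmetric matrix directly from \eqref{BWY1}--\eqref{BWY3} and bound its quadratic form. The form has a single cross term. Young's inequality with the parameter $\rho_1-\delta$ gives the upper bound, and with $\rho_1+\delta$ it gives the lower bound. These two lines replace the rescaling and the whole eigenvalue analysis, and they account for the two entries in \eqref{rho1}.

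The ingredients are known. The change of variable, the sign change that makes the error matrix symmetric, and the final norm equivalence are taken from \cite{CW}. Symmetrized error matrices appear earlier in Bramble, Pasciak, and Vassilev \cite{BPV} and in Zulehner \cite{Z}. Ito, Xiang, and Zou \cite[Section 3]{IXZ} bound such a matrix by Young's inequality, for a different Uzawa algorithm. Our contribution is the observation that this device gives \eqref{main}--\eqref{rho1} with no loss. For a wider family of block methods, Notay has given eigenvalue bounds \cite{N14} and an analysis of convergence in norm \cite{N19}. We know the latter only from its abstract and have not compared its estimates with those below.

Two complements follow the proof and are not needed for it. First, under \eqref{assume} and $\delta<\sqrt2/2$, the same two lines give convergence of the two inexact Uzawa methods considered in \cite{CW}, with corrections to the estimates printed there. Second, if $R_A^{-1}>A$ and $R_S^{-1}\geq S$, then the BWY iteration converges with the rate $\delta+\gamma-\delta\gamma<1$, with no further restriction on $\delta$.

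We end the introduction with some notation. We write $(\cdot,\cdot)$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. For symmetric matrices, $M\leq N$ (or $M<N$) means that $N-M$ is positive semi-definite (or definite). For $M\geq0$ we set $\|x\|_M^2=(Mx,x)$. Recall that a symmetric matrix $\mathcal F$ satisfies $\|\mathcal F\|=\max_{\|x\|=1}|(\mathcal Fx,x)|$.

Section \ref{sec:BWY} contains the complete proof of \eqref{main}. Section \ref{sec:Uzawa} treats the Uzawa methods, and Section \ref{sec:weak} removes the restriction on $\delta$ for the BWY method.

\section{Convergence analysis}

\subsection{Convergence of the BWY method}\label{sec:BWY}
We may take $R_A=I$ and $R_S=I$. Indeed, multiply $u$ and its iterates by $R_A^{-1/2}$, multiply $p$ and its iterates by $R_S^{-1/2}$, and replace $A,B,C,f,g$ by
\[
R_A^{1/2}AR_A^{1/2},\quad R_S^{1/2}BR_A^{1/2},\quad R_S^{1/2}CR_S^{1/2},\quad R_A^{1/2}f,\quad R_S^{1/2}g.
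\]
This preserves the assumptions and the numbers $\delta,\gamma,\bar\gamma$, and the norms in \eqref{main} become Euclidean. All lemmas and proofs use these coordinates.

Let $E=I-A$, so that $S=BB^{\T}+C$ and $\bar S=S+BEB^{\T}$. Assumption \eqref{assume} gives
\begin{equation}\label{bounds}
0<E\leq\delta I,\qquad BB^{\T}\leq\bar S,\qquad (1-\bar\gamma)I\leq\bar S\leq I.
\end{equation}
Here $\delta<1$ because $A>0$. Since $\ker B^{\T}\cap\ker C=\{0\}$, we have $\bar S\geq S>0$, and so $\bar\gamma<1$.

We first write down the error equation.

\begin{lemma}\label{lem:error}
Let $e^k=u-u^k$, $q^k=p-p^k$, and $v^k=e^k+B^{\T}q^k$. Then
\[
\begin{pmatrix} v^{k+1}\\ -q^{k+1}\end{pmatrix}
=\mathcal F\begin{pmatrix} v^{k}\\ q^{k}\end{pmatrix},
\qquad
\mathcal F=\begin{pmatrix} E & -EB^{\T}\\ -BE & \bar S-I\end{pmatrix}.
\]
\end{lemma}
\begin{proof}
By \eqref{BWY1}, $u-u^{k+1/2}=Ee^k-B^{\T}q^k$. Hence \eqref{BWY2} and \eqref{BWY3} become
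\begin{equation}\label{rec}
q^{k+1}=BEe^k+(I-S)q^k,\qquad e^{k+1}+B^{\T}q^{k+1}=Ee^k.
\end{equation}
Now substitute $e^k=v^k-B^{\T}q^k$ on the right-hand sides.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:norm}
If \eqref{assume} holds, then $\|\mathcal F\|\leq\rho_1$.
\end{lemma}
\begin{proof}
The two entries in \eqref{rho1} are the positive roots of
\begin{equation}\label{quadratics}
r(r-\delta)=\delta^2\qquad\text{and}\qquad (r+\delta)(r-\bar\gamma)=\delta^2(1-\bar\gamma).
\end{equation}
Set $r=\rho_1$. Then $r>\delta$, and both relations hold with $\geq$ in place of $=$. For a vector $x$ with blocks $v$ and $q$,
\[
(\mathcal Fx,x)=\|v\|_E^2-2(Ev,B^{\T}q)+\|q\|_{\bar S}^2-\|q\|^2.
\]
By \eqref{bounds}, $\|Ev\|\leq\sqrt\delta\,\|v\|_E$ and $\|B^{\T}q\|\leq\|q\|_{\bar S}$. Young's inequality therefore gives
\begin{equation}\label{young}
2|(Ev,B^{\T}q)|\leq\frac t\delta\,\|v\|_E^2+\frac{\delta^2}{t}\,\|q\|_{\bar S}^2\qquad\text{for all }t>0.
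\end{equation}
Taking $t=r-\delta$ and using $\bar S\leq I$, we get
\begin{equation}\label{upper}
(\mathcal Fx,x)\leq\frac r\delta\,\|v\|_E^2+\frac{\delta^2}{r-\delta}\,\|q\|^2\leq r\|x\|^2.
\end{equation}
Taking $t=r+\delta>\delta^2$ and using $\bar S\geq(1-\bar\gamma)I$, we get
\begin{equation}\label{lower}
\begin{aligned}
-(\mathcal Fx,x)&\leq\frac r\delta\,\|v\|_E^2+\|q\|^2-\Big(1-\frac{\delta^2}{r+\delta}\Big)\|q\|_{\bar S}^2\\
&\leq r\|v\|^2+\Big(\bar\gamma+\frac{\delta^2(1-\bar\gamma)}{r+\delta}\Big)\|q\|^2\leq r\|x\|^2.
\end{aligned}
\end{equation}
Since $\mathcal F$ is symmetric, $\|\mathcal F\|\leq r$.
\end{proof}

The two lemmas give the theorem of Chen and Wu.

\begin{theorem}\label{thm:main}
Assume that $R_A^{-1}>A$, $R_S^{-1}\geq\bar S$, and $\delta<(\sqrt5-1)/2$. Then $0<\rho_1<1$, and the BWY iterates satisfy \eqref{main} for all $k\geq0$.
\end{theorem}
\begin{proof}
As $\delta+\delta^2<1$ and $\bar\gamma<1$, each left-hand side in \eqref{quadratics} exceeds its right-hand side at $r=1$. Thus both positive roots are less than $1$. Since $\|B^{\T}\|\leq1$, we have $\|y\pm B^{\T}q\|^2+\|q\|^2\leq3(\|y\|^2+\|q\|^2)$ for all $y$ and $q$. With Lemmas \ref{lem:error} and \ref{lem:norm}, this yields
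\begin{align*}
\|e^k\|^2+\|q^k\|^2&\leq3\left(\|v^k\|^2+\|q^k\|^2\right)\\
&\leq3\rho_1^{2k}\left(\|v^0\|^2+\|q^0\|^2\right)
\leq9\rho_1^{2k}\left(\|e^0\|^2+\|q^0\|^2\right).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The variant in \cite[Remarks 2.8 and 2.11]{CW}, which assumes $R_A^{-1}>A$, $R_S^{-1}\geq S$, and $\delta<1/2$, follows as well. In this case $BB^{\T}\leq S\leq I$, so
\[
(\mathcal Fx,x)=\|v-B^{\T}q\|_E^2+\|q\|_S^2-\|q\|^2\leq2\delta\|x\|^2.
\]
Let $\mu$ be the second entry of \eqref{rho1} with $\gamma$ in place of $\bar\gamma$. Inequality \eqref{young} holds with $S$ in place of $\bar S$, and $\bar S\geq S$. Hence \eqref{lower} holds with $S,\gamma,\mu$ in place of $\bar S,\bar\gamma,r$. We obtain \eqref{main} with the rate $\max\{2\delta,\mu\}<1$.
\end{remark}

\subsection{Convergence of two inexact Uzawa methods}\label{sec:Uzawa}
The symmetrized inexact Uzawa method (SIUM) consists of \eqref{BWY1}, \eqref{BWY2}, and
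\[
u^{k+1}=u^{k+1/2}+R_A(f-Au^{k+1/2}-B^{\T}p^{k+1}).
\]
The inexact Uzawa method (IUM) with the inner solver $\bar R_A$ is
\[
u^{k+1}=u^k+\bar R_A(f-Au^k-B^{\T}p^k),\qquad
p^{k+1}=p^k-R_S(g-Bu^{k+1}+Cp^k).
\]
The close relation between these two methods is known from \cite{CW,DJRWZ}. To treat them, we restate Lemma \ref{lem:norm} with free parameters.

\begin{lemma}\label{lem:general}
Assume \eqref{assume}. Let $0<c\leq a$ and $0\leq M\leq aI$, and suppose that $|(Kv,q)|\leq\sqrt{c/a}\,\|v\|_M\|q\|_{\bar S}$ for all $v$ and $q$. Let $r(a,c)$ be the larger of the positive roots of $r(r-a)=c$ and $(r+a)(r-\bar\gamma)=c(1-\bar\gamma)$. Then
\begin{equation}\label{G}
\mathcal G=\begin{pmatrix} M&-K^{\T}\\ -K&\bar S-I\end{pmatrix}
\quad\text{satisfies}\quad \|\mathcal G\|\leq r(a,c).
\end{equation}
Moreover, $r(a,c)<1$ if $a+c<1$.
\end{lemma}
\begin{proof}
Put $r=r(a,c)$. We have $2|(Kv,q)|\leq\frac ta\|v\|_M^2+\frac ct\|q\|_{\bar S}^2$ for $t>0$. As in \eqref{upper} and \eqref{lower}, the choices $t=r-a$ and $t=r+a>c$ give
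\[
(\mathcal Gx,x)\leq r\|v\|^2+\frac{c}{r-a}\|q\|^2,\qquad
-(\mathcal Gx,x)\leq r\|v\|^2+\Big(\bar\gamma+\frac{c(1-\bar\gamma)}{r+a}\Big)\|q\|^2.
\]
Both right-hand sides are at most $r\|x\|^2$. For the last claim, evaluate the two quadratics at $1$.
\end{proof}

\begin{theorem}\label{thm:Uzawa}
Assume that $R_A^{-1}>A$, $R_S^{-1}\geq\bar S$, and $\delta<\sqrt2/2$. Then
\[
\hat\rho_2:=\max\left\{\frac{\delta\,(\delta+\sqrt{\delta^2+4})}{2},\
\frac{\bar\gamma-\delta^2+\sqrt{(\bar\gamma-\delta^2)^2+4\delta^2}}{2}\right\}<1,
\]
and for $k\geq1$ the error $\eta_k=\|u-u^k\|_{\bar R_A^{-1}}^2+\|p-p^k\|_{R_S^{-1}}^2$ satisfies
\[
\eta_k\leq9\hat\rho_2^{\,2k}\eta_0\quad\text{for SIUM},\qquad
\eta_k\leq3\hat\rho_2^{\,2(k-1)}\eta_0\quad\text{for IUM}.
\]
\end{theorem}
\begin{proof}
Define $e^k,q^k,v^k$ as in Lemma \ref{lem:error}. Let $W=\bar R_A^{1/2}=(I+E)^{1/2}$, which commutes with $E$, so that $\eta_k=\|W^{-1}e^k\|^2+\|q^k\|^2$. Take $M=E^2$ and $K=BWE$ in \eqref{G}. Since $\|WB^{\T}q\|\leq\|q\|_{\bar S}$, Lemma \ref{lem:general} applies with $a=c=\delta^2$. It gives $\|\mathcal G\|\leq r(\delta^2,\delta^2)=\hat\rho_2<1$.

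For SIUM, $q^{k+1}=BEv^k+(I-\bar S)q^k$ as before, and
\[
v^{k+1}=E(Ee^k-B^{\T}q^k)=E^2v^k-EW^2B^{\T}q^k.
\]
With $w^k=W^{-1}v^k$, the matrix $\mathcal G$ thus maps $(w^k,q^k)$ to $(w^{k+1},-q^{k+1})$. As $w^k=W^{-1}e^k+W^{-1}B^{\T}q^k$ and $\|W^{-1}B^{\T}\|\leq1$, we conclude as in Theorem \ref{thm:main}.

For IUM,
\[
e^{k+1}=E^2e^k-W^2B^{\T}q^k,\qquad q^{k+1}=BE^2e^k+(I-\bar S)q^k.
\]
With $z^k=EW^{-1}e^k$, the matrix $\mathcal G$ maps $(z^k,q^k)$ to $(z^{k+1},-q^{k+1})$. Hence $\|z^k\|^2+\|q^k\|^2\leq\hat\rho_2^{\,2k}\eta_0$. Finally, $W^{-1}e^{k}=Ez^{k-1}-WB^{\T}q^{k-1}$, so
\[
\eta_k\leq2\left(\|z^{k-1}\|^2+\|q^{k-1}\|^2\right)+\|q^k\|^2\leq3\hat\rho_2^{\,2(k-1)}\eta_0.\qedhere
\]
\end{proof}

\begin{remark}
The threshold $\sqrt2/2$ is that of \cite[Theorems 2.12 and 2.17]{CW}, but the estimates printed there need two corrections. Take $n=m=1$, $C=0$, $E=\delta$, and $BW=1$, so that $\bar\gamma=0$. The SIUM error matrix is similar to
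$\left(\begin{smallmatrix}\delta^2&-\delta\\ \delta&0\end{smallmatrix}\right)$,
whose spectral radius is $\delta$. The printed rate $\rho_2$ equals $\delta^2(1+\sqrt{\delta^2+4})/2$ here, which is less than $\delta$ for $\delta\leq1/2$. For IUM with $e^0=0$ we have $\eta_1\geq\eta_0$, while $\hat\rho_2\to0$ as $\delta\to0$. So the exponent $2(k-1)$ cannot be replaced by $2k$ with an absolute constant.
\end{remark}

\begin{remark}
Lemma \ref{lem:general} also improves Theorem \ref{thm:main}. From $E\leq\frac{\delta}{1+\delta}(I+E)$ we get
\[
|(BEv,q)|\leq\|v\|_E\|B^{\T}q\|_E\leq\sqrt{\delta/(1+\delta)}\,\|v\|_E\|q\|_{\bar S}.
\]
Under \eqref{assume}, the rate $\rho_1=r(\delta,\delta^2)$ in \eqref{main} can therefore be replaced by the smaller number $r(\delta,\delta^2/(1+\delta))$. This is less than $1$ for all $\delta<\sqrt2/2$.
\end{remark}

\section{The BWY method with a weak inner solver}\label{sec:weak}
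The restriction on $\delta$ is needed to make $\rho_1<1$, but not for convergence itself. To see this, we measure the error with the weight $\operatorname{diag}(R_A^{-1}-A,\,R_S^{-1}-S)$. This weight comes from the smoothing analysis of Sch\"oberl and Zulehner \cite{SZ}; see also \cite{DJRWZ}. In view of the general theories in \cite{N14,N19,Z}, we claim no priority for the fact of convergence.

\begin{theorem}\label{thm:weak}
Assume that $R_A^{-1}>A$ and $R_S^{-1}\geq S$, which is weaker than \eqref{assume}. Then $\sigma:=1-(1-\delta)(1-\gamma)<1$, and the BWY iterates satisfy \eqref{main} with $5\sigma^{2k}$ in place of $9\rho_1^{2k}$.
\end{theorem}
\begin{proof}
Since $0<A<I$ and $0<S\leq I$, we have $\max\{\delta,\gamma\}\leq\sigma<1$. Let $H=I-S$, so that $0\leq H\leq\gamma I$, and set
\[
Z=\begin{pmatrix}BE^{1/2}&H^{1/2}\end{pmatrix},\qquad
y^k=\begin{pmatrix}E^{1/2}e^k\\ H^{1/2}q^k\end{pmatrix}.
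\]
Then $ZZ^{\T}=BEB^{\T}+I-S\leq I-(1-\delta)S\leq\sigma I$. By \eqref{rec},
\[
q^{k+1}=Zy^k,\qquad
\begin{pmatrix}E^{1/2}e^{k+1}\\ -H^{1/2}q^{k+1}\end{pmatrix}
=\left[\begin{pmatrix}E&0\\0&0\end{pmatrix}-Z^{\T}Z\right]y^k.
\]
Both matrices in the bracket lie between $0$ and $\sigma I$, so their difference has norm at most $\sigma$. Consequently
\[
\|y^k\|^2\leq\sigma^{2k}\|y^0\|^2\leq\sigma^{2k+1}\left(\|e^0\|^2+\|q^0\|^2\right).
\]
Each of $\|q^{k+1}\|$ and $\|Ee^k\|$ is at most $\sqrt\sigma\,\|y^k\|$. Also $\|e^{k+1}\|\leq\|Ee^k\|+\|q^{k+1}\|$, by \eqref{rec} and $BB^{\T}\leq S\leq I$. Thus $\|e^{k+1}\|^2+\|q^{k+1}\|^2\leq5\sigma\|y^k\|^2$, and the claim follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:weak} does not imply Theorem \ref{thm:main}. Under \eqref{assume} we have $\gamma\geq\bar\gamma$, so $\sigma\geq\bar\gamma+\delta(1-\bar\gamma)$. By contrast, $\rho_1=\bar\gamma+O(\delta^2)$ as $\delta\to0$ with $\bar\gamma\in(0,1)$ fixed.
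\end{remark}

\end{document}
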